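# On Learning Causal Models from the Independencies of a Single Relational Skeleton

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of constraint-based algorithms for relational causal models (RCMs) assume an independence oracle that ranges over all skeletons of a schema, whereas a data set has only one skeleton. We ask how large one skeleton must be for its own *d*-separation oracle to suffice for every acyclic RCM with hop bound $h$ and degree at most $d$. For every fixed schema, we show that a suitable random skeleton with $O(dh^5)$ items satisfies, with high probability, all the faithfulness conditions that RCD-Light needs. Suppose further that the number of relational paths grows at an exponential rate $\lambda>1$ and that every item class has an attribute. Then the optimal size is $\min(d,\lambda^{h/2})$ up to a factor polynomial in $h$, and the lower bound holds for every algorithm that uses the oracle. Running time cannot be reduced in the same way. For one fixed schema, under the randomized strong exponential time hypothesis, finding a single dependency requires essentially $\lambda^h$ time, even if the skeleton is adjacency-faithful and the ground graph is given.

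## Introduction

Causal questions often concern populations whose members interact. Relational causal models (Maier et al. 2013) describe such populations by dependencies that follow paths through an entity-relationship schema. Given a *skeleton*, that is, a concrete network of entities and relationships, an RCM unfolds into a causal Bayesian network called a ground graph.

Lee and Honavar (2016a) showed that RCMs satisfy relational forms of adjacency-faithfulness and orientation-faithfulness (Ramsey, Zhang, and Spirtes 2006). From these they derived RCD-Light (RCDℓ), a sound algorithm that orients the dependencies of a sparse RCM in polynomial time. They later gave a complete algorithm under a different semantics of paths (Lee and Honavar 2016b). Both algorithms consult an oracle that reports dependence if *some* skeleton exhibits it, and the two faithfulness lemmas are proved by building a small tree-shaped skeleton for each query.

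In practice there is often just one skeleton, as Lee and Honavar (2019) point out in their study of relational independence tests. On that skeleton, a true dependency may produce no edges, or only edges that other candidate dependencies also produce. The disjoint union of the trees from the faithfulness proofs avoids both problems, but its size is in general exponential in the hop bound $h$, even for models with one dependency. To our knowledge, neither a smaller general construction nor a lower bound has been given.

The closest results that we know come from other areas. Eberhard (2017), following Gamburd et al. (2009), showed that random permutations of $O(h^3)$ points satisfy no relation of length at most $h$. His proof finds a self-avoiding trajectory for every word, which corresponds here to realizing one path at a time with one-to-one relationships. We must also handle arbitrary cardinalities, branching patterns, and $d$ competing paths. Fitting path queries to graph data is known to be intractable (Antonopoulos, Neven, and Servais 2013). Our hardness result holds under a faithfulness promise and identifies the base of the exponential.

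Let $d$ bound the number of causes of each effect, and let $\lambda$ be the growth rate of the number of relational paths. We prove the following: (i) For every schema, a random skeleton with $O(dh^5)$ items supports RCDℓ for all acyclic RCMs with parameters $h$ and $d$ at once (Theorem 1); (ii) If $\lambda>1$ and every item class has an attribute, then $\min(d,\lambda^{h/2})$ items are necessary for any algorithm that uses the skeleton's oracle, and are sufficient for RCDℓ, up to a factor polynomial in $h$ (Corollary 1); (iii) For one fixed schema, under the randomized strong exponential time hypothesis, exhaustive enumeration of candidate dependencies is essentially optimal (Theorem 4).

## Preliminaries

We use the framework of Maier, Marazopoulou, and Jensen (2013) and Lee and Honavar (2016a). The schema is fixed, and constants may depend on it. The integers $h$ and $d$ are positive.

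**Definition 1.** A *schema* consists of entity classes $\mathbf E$, relationship classes $\mathbf R$, attribute classes, and cardinalities. Each $R\in\mathbf R$ has at least two participating entity classes, all distinct. For each participant $E$, $\mathsf{card}(R,E)$ is $\mathsf{one}$ or $\mathsf{many}$. Each attribute class $X$ belongs to one *item class* $I_X\in\mathbf I=\mathbf E\cup\mathbf R$.

A *skeleton* $\sigma$ is a finite bipartite graph of entities and relationships, called *items*, each labeled by its class. An $R$-item has exactly one neighbor in each participating class and no other neighbors. No two $R$-items have the same participants. If $\mathsf{card}(R,E)=\mathsf{one}$, every $E$-item has at most one $R$-neighbor. We write $|\sigma|$ for the number of items.

In a *partial skeleton*, some participants may be missing. Supplying them as new leaves increases the size by a constant factor and creates no simple path between old items.

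A *relational path* with $k$ *hops* is a sequence $P=[P_0,\dots,P_k]$ of alternately entity and relationship classes, in which each entity class participates in the neighboring relationship classes. It contains no $[E,R,E]$, and it contains $[R,E,R]$ only if $\mathsf{card}(R,E)=\mathsf{many}$. Equivalently, it is the label sequence of a simple path in some partial skeleton. Its *base* is $P_0$ and its reverse is $\tilde P$.

Let $a_k$ count the relational paths with $k$ hops. The *growth rate* is $\lambda=\lim_k a_k^{1/k}$. Since $a_{j+k}\le a_ja_k$, the limit exists and $a_k\ge\lambda^k$. Since $a_k$ counts walks in a fixed digraph on pairs of classes, $a_k=O(k^c\lambda^k)$ for a constant $c$ when $\lambda>1$. The familiar schema of employees, products, and business units has $\lambda=((1+\sqrt5)/2)^{1/4}$.

The *terminal set* $P|_b$ is defined by bridge burning. Let $L_0=\{b\}$, and let $L_j$ consist of the $P_j$-items that are adjacent to $L_{j-1}$ and lie in no earlier $L_i$. Then $P|_b=L_k$. Given a simple path $v_0\cdots v_k$ labeled $P$, a *shortcut* is a simple path from $v_0$ to some $v_j$ that is labeled $[P_0,\dots,P_i]$ with $i<j$.

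**Lemma 1.** *If $t\in P|_b$, then some simple path from $b$ to $t$ is labeled $P$. Conversely, if such a path exists and has no shortcut, then $t\in P|_b$.*

*Proof.* For the first claim, trace $t$ back through the disjoint sets $L_j$. For the second, suppose $v_{j-1}\in L_{j-1}$. Then $v_j\in L_j$ unless $v_j\in L_i$ for some $i<j$, in which case the first claim gives a shortcut. ∎

A *relational variable* $P.Y$ pairs an attribute class $Y$ with a relational path ending in $I_Y$. An *RCM* $\mathcal M$ is a finite set of *dependencies* $P.Y\to[I_X].X$, where $P$ has base $I_X$. The induced digraph on attribute classes must be acyclic, and $X\prec Z$ means that $Z$ is a proper descendant of $X$ in it. We write $\mathrm{Pa}(X)$ for the set of causes of $[I_X].X$. The *degree* of $\mathcal M$ is $\max_X|\mathrm{Pa}(X)|$. The model has *hop bound* $h$ if no dependency has more than $h$ hops. The *ground graph* $\mathcal{GG}_{\mathcal M\sigma}$ has an edge $t.Y\to b.X$ whenever $t\in P|_b$ for a dependency $P.Y\to[I_X].X$.

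We call $Q.Y$ *adjacent* to $[I_X].X$ if $Q.Y\to[I_X].X$ or $\tilde Q.X\to[I_Y].Y$ is a dependency. These adjacencies are the *undirected dependencies*. A triple $\langle[I_X].X,\,Q.Y,\,P.Z\rangle$ is a *representative unshielded triple* if:

- $Q.Y$ is adjacent to $[I_X].X$, and some $D.Z$ is adjacent to $[I_Y].Y$;
- $Q=Q'+[I]+S$, $D=\tilde S+[I]+D'$, and $P=Q'+[I]+D'$, where $+$ is concatenation and $Q',S,D'$ may be empty;
- the relational variable $P.Z$ is neither equal nor adjacent to $[I_X].X$.

The triple is a *collider* if both dependencies point to $Y$. Its *mirror* is $\langle[I_Z].Z,\,\tilde D.Y,\,\tilde P.X\rangle$.

RCDℓ has three phases. Phase I lists all candidate dependencies with at most $h$ hops. It removes a candidate and its reverse when a set of other remaining candidates separates its two variables. Phase II seeks a separating set for the ends of a representative unshielded triple among the variables adjacent to $[I_X].X$. It declares a collider exactly when the set omits $Q.Y$, and it records $X\prec Z$ if there is no such set. Phase III applies orientation rules and makes no queries.

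## Conditional Independence on a Single Skeleton

For a relational variable $U=P.Y$, let $U|_b=\{t.Y:t\in P|_b\}$. For a set of variables, take the union.

**Definition 2** (Oracle of a Skeleton)**.** Let $U$, $V$, and the members of $\mathbf W$ have a common base class. The *$\sigma$-oracle* of $\mathcal M$ reports $U\perp V\mid\mathbf W$ if, for every item $b$ of that class, $\mathbf W|_b$ *d*-separates $U|_b\setminus\mathbf W|_b$ from $V|_b\setminus\mathbf W|_b$ in $\mathcal{GG}_{\mathcal M\sigma}$.

Relational *d*-separation requires this for every $\sigma$. The $\sigma$-oracle therefore keeps all relational independencies but may add spurious ones. The next definition excludes those that could mislead RCDℓ. Its conditions are the instances of Lemmas 1 and 2 of Lee and Honavar (2016a) that the algorithm uses.

**Definition 3** (Faithful Skeleton)**.** A skeleton $\sigma$ is *$(h,d)$-faithful* if the following hold for the $\sigma$-oracle of every RCM with hop bound $h$. Here $\mathbf W$ is any set of at most $d$ variables with base $I_X$ and at most $h$ hops that contains neither of the tested variables.

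**(A)** If $Q.Y$ is adjacent to $[I_X].X$, then $[I_X].X\not\perp Q.Y\mid\mathbf W$.

**(O)** Let $\langle[I_X].X,Q.Y,P.Z\rangle$ be a representative unshielded triple. If it is a collider and $Q.Y\in\mathbf W$, or a non-collider and $Q.Y\notin\mathbf W$, then $[I_X].X\not\perp P.Z\mid\mathbf W$.

**Proposition 1.** *Let $\sigma$ be $(h,d)$-faithful, and let $\mathcal M$ have hop bound $h$ and degree at most $d$. Run RCDℓ with the $\sigma$-oracle and conditioning sets of size at most $d$. Then Phase I returns exactly the undirected dependencies of $\mathcal M$. The test of Phase II correctly classifies every representative unshielded triple or its mirror, and all orientations made are correct.*

*Proof.* Let $P.Z$ be neither equal nor adjacent to $[I_X].X$, and suppose $X\not\prec Z$. For every $b$, the set $\mathrm{Pa}(X)|_b$ consists of the parents of $b.X$, and $P.Z|_b$ consists of non-descendants of $b.X$. Hence $\mathrm{Pa}(X)$ is a separating set, and its size is at most $d$.

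By (A), Phase I never removes a true dependency, so $\mathrm{Pa}(X)$ remains available as a conditioning set. Acyclicity gives $X\not\prec Z$ or $Z\not\prec X$. Thus every false adjacency is removed, and every triple or its mirror has a separating set. By (O), any separating set found gives the correct classification. If none exists, then $X\prec Z$, as recorded. The sound rules of Phase III therefore receive only true premises. ∎

### A Combinatorial Criterion

We now give a sufficient condition that does not mention models. A *tripod* $T$ is a tree-shaped partial skeleton with three marked items $x,y,z$, not necessarily distinct. It is the union of its $x$–$y$ path and its $y$–$z$ path, each of which has at most $h$ edges. Let $T[u,v]$ denote the label of its path from $u$ to $v$. A *copy* of $T$ in $\sigma$ is an injective map that preserves classes and edges. We identify a copy with its image, which need not be an induced subgraph.

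**Definition 4** (Rich Skeleton)**.** A skeleton is *$(h,d)$-rich* if, for every tripod $T$ and every set $\mathcal W$ of at most $d$ relational paths with at most $h$ hops, it contains a copy of $T$ such that:

**(a)** no path of the copy from one marked item to another has a shortcut in $\sigma$;

**(b)** for $v\in\{y,z\}$ and $W\in\mathcal W\setminus\{T[x,v]\}$, no simple path of $\sigma$ from $x$ to $v$ is labeled $W$.

**Lemma 2.** *Every $(h,d)$-rich skeleton is $(h,d)$-faithful.*

*Proof.* For (O), take an $x$–$y$ path labeled $Q$ and a $y$–$z$ path labeled $D$, and glue them along the part labeled $[I]+S$. The $x$–$z$ path is then labeled $P$. Any two incident edges lie on one of these three paths, so the result is a partial skeleton and hence a tripod. Choose a copy satisfying (a) and (b) for the paths that occur in $\mathbf W$.

By (a) and Lemma 1, $v\in T[u,v]|_u$ for all marked $u,v$. Thus $z\in P|_x$, and the ground graph contains the path $x.X-y.Y-z.Z$, directed as the two dependencies are. Its vertices are distinct, because $X\ne Y\ne Z$ and $P.Z\ne[I_X].X$.

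Lemma 1 gives $x.X\notin\mathbf W|_x$, since a simple path with at least one edge cannot end where it starts. Together with (b), it also gives $z.Z\notin\mathbf W|_x$, and $y.Y\in\mathbf W|_x$ exactly when $Q.Y\in\mathbf W$. The path is therefore active in both cases of (O).

For (A), apply the same argument to a path labeled $Q$ with $z=y$. It yields an edge between $x.X$ and $y.Y$, neither of which is conditioned on. ∎

## Constructing Small Faithful Skeletons

A skeleton with no cycle of length at most $2h$ joins each ordered pair of items by at most one path with $h$ edges. It therefore needs at least $\lambda^{h/2}$ items to realize every relational path. A smaller skeleton must have short cycles, and these are what cause (a) and (b) to fail. We show that their effect can be controlled.

### Sparse Models: Critical Random Skeletons

**Definition 5** (Critical Random Skeleton)**.** Give every item class $n$ items, numbered $1,\dots,n$. For each relationship class $R$ and participant $E$, independently choose a map $f_{R,E}$ from $\{1,\dots,n\}$ to itself. It is a uniform permutation if $\mathsf{card}(R,E)=\mathsf{one}$ and a uniform function otherwise. Join the $i$th $R$-item to the $f_{R,E}(i)$th $E$-item, and call the resulting graph $G_n$. The skeleton $\sigma_n$ is $G_n$ conditioned on no two items of a relationship class having the same participants.

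The conditioning event has probability at least $2^{-|\mathbf R|}$. Indeed, the relationship classes are independent, and each has a repetition with probability at most $\binom n2/n^2<1/2$. We call the skeleton critical because, in $G_n$, the expected number of simple paths with any given label from a base item tends to one.

Put $m=2h+1$, so that a tripod has at most $m$ items. Let $Q$ be a relational path with at most $2h$ hops. A *$Q$-ear* of a copy of $T$ is a simple path such that:

- it runs from an item $a$ of the copy to another item $a'$ of the copy;
- its edges and interior items lie outside the copy;
- its label is $[Q_i,\dots,Q_j]$, where $i$ is the distance in $T$ from some marked item $u$ to $a$.

The *type* of the ear is $(u,a,a',j)$, with items regarded as vertices of $T$. For fixed $T$ and $Q$ there are at most $3m^3$ types.

**Lemma 3.** *A copy of $T$ satisfies (a) and (b) if it has no $Q$-ear for any $Q\in\mathcal W$ or for any of the at most six labels $Q=T[u,v]$ with $u\neq v$ marked.*

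*Proof.* A violation is a simple path from a marked item $u$ to an item of the copy. It is labeled by a prefix of one of these $Q$, and it differs from the tree path with the same ends. Let its first edge outside the copy start at $a$. Up to $a$ it follows the tree, so $a$ occurs at position $\mathrm{dist}_T(u,a)$. The segment from $a$ to the next item of the copy is a $Q$-ear. ∎

A union bound over all sets $\mathcal W$ would be too expensive. Instead, we find many disjoint copies and show that each single $Q$ gives an ear to few of them. Copies tend to overlap in clusters, so we first thin them.

A *placement* of $T$ is a class-preserving injection into the items, regardless of edges. *Select* each placement, independently of the others and of $G_n$, with probability
$$\theta=\gamma m^{-3},\qquad\gamma=10^{-3}.$$
In the next two lemmas, $K$ is any positive integer, $k=Km$, and $n\ge C_Km^5$ for a sufficiently large constant $C_K$. The tripod $T$ and the path $Q$ are fixed.

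**Lemma 4** (Many Copies)**.** *With probability at least $1-2^{-k}$, the graph $G_n$ contains more than $\theta n/4$ pairwise item-disjoint selected copies of $T$.*

**Lemma 5** (Few Ears)**.** *With probability at least $1-2^{-k}$, the graph $G_n$ does not contain $2mk$ pairwise item-disjoint selected copies of $T$ that all have a $Q$-ear.*

Both proofs are in the Appendix.

**Theorem 1.** *For every schema there is a constant $C$ such that, whenever $n\ge Cdh^5$, the skeleton $\sigma_n$ is $(h,d)$-rich, and hence $(h,d)$-faithful, with probability at least $1-2^{-h}$.*

*Proof.* There are $2^{O(h)}$ tripods and $2^{O(h)}$ relational paths with at most $2h$ hops. Choose $K$ so that the conclusions of Lemmas 4 and 5 hold for all of them with probability at least $1-2^{-h-|\mathbf R|}$. After the conditioning in Definition 5, they hold with probability at least $1-2^{-h}$.

Choose $C$ so that $n\ge C_Km^5$ and
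$$\frac{\theta n}{4}=\frac{\gamma n}{4m^3}\ge 2K(d+6)m^2=(d+6)\cdot2mk.$$
Given $T$ and $\mathcal W$, take the disjoint copies from Lemma 4. Each of the at most $d+6$ paths in Lemma 3 gives an ear to fewer than $2mk$ of them. Some copy therefore has no such ear. Lemmas 3 and 2 complete the proof. ∎

**The Role of Critical Density** Let $R$ be a many-to-many relationship between classes $A$ and $B$ with $n$ entities each. Relate each pair independently with probability $c/n$, for a fixed positive $c\ne1$. With probability tending to one, every component has diameter $O(\log n)$ (Bollobás, Janson, and Riordan 2007). Under bridge burning, the path $[A,R,B,R,\dots]$ with $h$ hops reaches exactly the items at distance $h$ in this graph. A dependency along it thus produces no edge unless $n=2^{\Omega(h)}$. Both sparser and denser random skeletons of this form need exponential size.

### Dense Models: Trees with Random Tails

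For very large $d$, a tree of depth $h/2$ is smaller than the skeleton of Theorem 1. A tripod can be twice as long as such a tree, so we attach small rich skeletons to its leaves.

**Theorem 2.** *If $\lambda>1$, there is a skeleton with $O(h^{c}\lambda^{h/2})$ items that is $(h,d)$-rich for every $d$, where $c$ depends only on the schema.*

*Proof.* Let $r=\lceil h/2\rceil$. For each class $I$, grow a tree of depth at most $r$ from a root of class $I$, as follows. A vertex whose path from the root is labeled $P$ receives children of each class $J$ for which $P+[J]$ is a relational path. If the vertex is an entity with cardinality $\mathsf{many}$ in $J$, it receives three such children, numbered $0,1,2$. Otherwise it receives one, numbered $0$. Keep only the vertices whose root path has at most two nonzero numbers.

The resulting tree $B_I$ is a partial skeleton with $O(r^2\sum_{j\le r}a_j)$ items. It contains, root to root, every tree-shaped partial skeleton with at most three leaves that has depth at most $r$ from a root of class $I$. This is because at most two vertices of such a tree have more than one child, and none has more than three.

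Let $\tau$ be an $(h,1)$-rich skeleton with $O(h^5)$ items. For every $I$ and every ordered pair $(e',e)$ of adjacent items of $\tau$, take a new copy of $B_I$. Consider each vertex at depth $r$ that has the class of $e$ and whose parent has the class of $e'$. Attach to it a new copy of $\tau$ without the edge $e'e$, identifying $e$ with that vertex. The parent replaces $e'$ as a neighbor of $e$, so cardinalities are respected. Take the disjoint union and supply missing participants. The size is as claimed.

Let $T$ be a tripod. If its $x$–$z$ path has at most $h$ edges, then $T$ has diameter at most $h$ and embeds in some $B_I$. Two items of a $B_I$ are joined by only one simple path in the whole skeleton, so (a) and (b) hold.

Otherwise, let $w$ be the item at distance $h$ from $x$ on the $x$–$z$ path, and let $w'$ precede it. Call the part beyond $w$ the *tail*. It does not contain $y$. Removing the tail leaves a tree of diameter $h$. Root this tree on the $x$–$w$ path at distance $r$ from $w$. It then embeds in some $B_I$ with $w$ at depth $r$.

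The path $w',w,\dots,z$ with marks $w',w,z$ is a tripod, so $\tau$ has a copy of it satisfying (a). Let $e',e$ be the images of $w',w$. The component built for $I$ and $(e',e)$ contains a copy of $T$ whose tail lies in the copy of $\tau$ attached at $w$.

Condition (b) holds for $y$ by uniqueness of paths. It holds for $z$ because every path from $x$ to $z$ passes through $w$ and so has more than $h$ edges. For (a), only paths to or from $z$ need checking. The item $w$ is a cut vertex, and simple paths between items of $B_I$ are unique. A shortcut would therefore restrict to a shortcut in $\tau$ for the $w$–$z$ path or the $z$–$w$ path. Neither exists. ∎

## Lower Bounds

### The Size of the Skeleton

Call $\sigma$ *$(h,d)$-identifying* if the $\sigma$-oracle determines the undirected dependencies among RCMs with hop bound $h$ and degree at most $d$. This places no restriction on the queries or the computation. By Proposition 1, every $(h,d)$-faithful skeleton is $(h,d)$-identifying.

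An indexed family of sets is *$r$-cover-free* if no member is contained in the union of at most $r$ others (Kautz and Singleton 1964). The next bound is due to Bassalygo (see D'yachkov and Rykov 1982). We include its short proof.

**Lemma 6.** *If an $r$-cover-free family has $L$ members on $t<L$ points, then $t\ge(r+1)(r+2)/2$.*

*Proof.* While some point lies in exactly one member, delete that point and that member. This preserves $t<L$, so the final family is nonempty. Each of its members has at least $r+1$ points, since each of those points lies in another member. This settles $r=0$. For $r\ge1$, delete one member and all of its points. What remains is $(r-1)$-cover-free and has fewer points than members. Induction gives $t\ge(r+1)+r(r+1)/2$. ∎

**Theorem 3.** *Suppose $\lambda>1$ and every item class has an attribute class. Every $(h,d)$-identifying skeleton satisfies*
$$|\sigma|\ge\max\Big\{h,\ \min\big(d,\ \lambda^{(h-1)/2}/|\mathbf I|\big)\Big\}.$$
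*If, in addition, all cardinalities are $\mathsf{one}$ and $2\le d\le\lambda^{h/4}$, then $|\sigma|=\Omega(dh/\log(dh))$.*

*Proof.* Let $N=|\sigma|$, and let $\ell\in\{h-1,h\}$ be odd. Some ordered pair of classes is joined by $L\ge\lambda^{h-1}/|\mathbf I|^2$ relational paths with $\ell$ hops. The two classes differ because $\ell$ is odd. Write them as $I_X$ and $I_Y$. Any set of at most $d$ of these paths defines an RCM with dependencies $P.Y\to[I_X].X$.

Put $\Gamma(P)=\{(b,t):t\in P|_b\}$. If $\Gamma(P)$ were covered by the sets of at most $d-1$ other paths, adding $P$ to those paths would change the undirected dependencies without changing the ground graph. The family is therefore $(d-1)$-cover-free. Its members are nonempty, so $N\ge\ell+1\ge h$ by Lemma 1. It has at most $N^2/4$ points, so Lemma 6 gives $N^2/4\ge\min(L,\,d(d+1)/2)$. The first bound follows.

For the second, we use the standard argument for frameproof codes (Staddon, Stinson, and Wei 2001). Each $\Gamma(P)$ is now a partial function on the $I_X$-items. Split these items into $r=d-1$ blocks of size at most $\lceil N/r\rceil$. On some block, $\Gamma(P)$ differs from every other member, since otherwise one member per block would cover it. Hence
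$$L\le r\,(N+1)^{\lceil N/r\rceil}.$$
We may assume that $N<dh$ and that $h$ is large. Then
$$\lceil N/r\rceil\ge\frac{\log(L/d)}{\log(dh)}\ge\frac{(3/4-o(1))\,h\log\lambda}{\log(dh)}.$$
The last expression exceeds $2$, so $N/r$ is at least half of it. ∎

Theorems 1–3 combine as follows.

**Corollary 1.** *Suppose $\lambda>1$ and every item class has an attribute class. Let $N$ be the least size of an $(h,d)$-faithful skeleton, or the least size of an $(h,d)$-identifying skeleton. In either case, for a constant $c$ depending only on the schema,*
$$\Omega\big(h+\min(d,\lambda^{h/2})\big)\ \le\ N\ \le\ O\big(\min(dh^5,\ h^c\lambda^{h/2})\big).$$

### The Time to Identify Dependencies

RCDℓ orients a sparse model in polynomial time, but Phase I lists exponentially many candidates. Since a skeleton of polynomial size can determine the answer, one might hope to avoid this enumeration.

The *randomized strong exponential time hypothesis* (cf. Impagliazzo and Paturi 2001) states that for every $\delta>0$ there is a $\kappa$ such that no bounded-error algorithm decides $\kappa$-SAT on $n$ variables in time $O((2-\delta)^n)$. Calabro et al. (2008) showed that it implies the same statement for formulas promised to have at most one satisfying assignment.

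Let $\mathcal S^*$ have entity classes $U,A,B,V$. It has one-to-one relationships $F$ between $U$ and $A$, and $F'$ between $B$ and $V$. It also has two many-to-many relationships $R_0,R_1$ between $A$ and $B$. Its only attribute classes are $X$ on $U$ and $Y$ on $V$, and its growth rate is $\lambda=\sqrt2$. The relational paths from $U$ to $V$ are
$$P_w=[U,F,A,R_{w_1},B,R_{w_2},A,\dots,R_{w_\ell},B,F',V],$$
where $w$ is a binary word of odd length $\ell$. The path $P_w$ has $2\ell+4$ hops.

**Theorem 4.** *Fix $d\ge1$. Consider the problem of finding the only dependency of an RCM over $\mathcal S^*$, given its hop bound $h$, a skeleton $\sigma$ that satisfies condition (A) of Definition 3, and its ground graph on $\sigma$. Enumeration solves this problem in time $\lambda^h|\sigma|^{O(1)}$. Under the randomized strong exponential time hypothesis, no bounded-error algorithm solves it in time $\beta^h|\sigma|^{O(1)}$ for a constant $1\le\beta<\lambda$.*

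*Proof.* By (A), distinct candidates have distinct nonempty ground graphs, and $h=O(|\sigma|)$. Comparing each candidate with the input gives the upper bound.

For the lower bound, let $\varphi$ be a $\kappa$-CNF formula on $n$ variables with at most one satisfying assignment. We may assume that $n\ge3$ is odd, by adding variables fixed by unit clauses. Put $h=2n+4$.

A *gadget* is specified by an odd $\ell$, a nonempty $J\subseteq\{1,\dots,\ell\}$, and a set $\Phi\subseteq\{0,1\}^J$. It has entities $u,a,b,v$ of classes $U,A,B,V$, an $F$-item joining $u$ and $a$, and an $F'$-item joining $b$ and $v$. For each $\alpha\in\Phi$, it has a chain of $\ell$ links from $a$ to $b$ through new entities. Link $i$ is one $R_{\alpha_i}$-item if $i\in J$. Otherwise it is an $R_0$-item and an $R_1$-item in parallel.

The gadget *accepts* $w$ if $|w|=\ell$ and the restriction of $w$ to $J$ lies in $\Phi$. The labels of its simple $u$–$v$ paths are exactly the $P_w$ with $w$ accepted. All these paths have the same length, so none has a shortcut in either direction. By Lemma 1, each of $v\in P_w|_u$ and $u\in\tilde P_w|_v$ is equivalent to acceptance.

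Let $\sigma$ be the disjoint union of all gadgets of the following kinds:

1. $\ell<n$, $|J|\le d$, and $\Phi$ is a singleton.
2. $\ell=n$, $|J|\le\kappa+d$, and $\Phi$ is a single partial assignment that falsifies a clause.
3. $\ell=n$, $J$ consists of the variables of a nonempty set of at most $d$ clauses, and $\Phi$ consists of the assignments that satisfy those clauses.

This skeleton can be built in time $n^{O(\kappa d)}$.

Suppose $\varphi$ has the satisfying assignment $w^*$. We claim that for every word $w$ of odd length at most $n$ and every set of at most $d$ other words, some gadget accepts $w$ and rejects the others. Only words of the same length as $w$ matter.

- If $|w|<n$, use the first kind, fixing for each other word a position where it differs from $w$.
- If $|w|=n$ and $w\ne w^*$, use the second kind, also fixing the variables of a clause that $w$ falsifies.
- If $w=w^*$, use the third kind, with one falsified clause for each other word.

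This proves the claim. A dependency along $P_w$, in either direction, produces an edge between $u.X$ and $v.Y$ in that gadget, and none of the other words joins $u$ to $v$. Hence (A) holds from both base classes.

The gadgets that accept $w^*$ are exactly those of the third kind. We can therefore write down the ground graph of $P_{w^*}.Y\to[U].X$ without knowing $w^*$. Run the supposed algorithm on this input for its allotted time, and accept only if the returned word satisfies $\varphi$. This decides satisfiability in time $\beta^{2n}n^{O(\kappa d)}$. Since $\beta^2<2$ is independent of $\kappa$, the hypothesis fails. ∎

## Summary and Discussion

We have shown that the faithfulness conditions used by RCDℓ can all be met on one skeleton with $O(dh^5)$ items. For schemas with exponential growth and an attribute on every item class, no algorithm that uses the skeleton's oracle can improve on our constructions by more than a factor polynomial in $h$. On such schemas, a bound on the degree reduces the necessary size from exponential to polynomial. Theorem 4 shows, conditionally, that it does not do the same for running time in general.

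Like the analysis that they extend, our results concern an exact oracle. They do not bound the number of observations needed by statistical tests. They also concern the triples that RCDℓ examines, and not the additional triples needed for complete orientation. Two questions remain: (i) the correct power of $h$ for fixed $d$, which lies between one and five under the assumptions of Corollary 1; and (ii) whether Phase I remains hard on critical random skeletons.

## Appendix

Let $H$ be a fixed graph on the items with $e$ edges, where $e^2\le n/2$. Any $j$ consistent prescribed values of one map $f_{R,E}$ have probability $n^{-j}$ or $1/(n(n-1)\cdots(n-j+1))$. Hence
$$\Pr(H\subseteq G_n)\le(n-e)^{-e}\le2n^{-e}.\tag{1}$$
If $H$ is a partial skeleton, the probability is also at least $n^{-e}$.

We use the following consequence of the extension of Talagrand's inequality by McDiarmid (2002). Let $\nu\ge0$ be a function of mutually independent random variables and uniform permutations. Suppose that changing one variable, or swapping two values of one permutation, changes $\nu$ by at most $2$. Suppose also that whenever $\nu=s$, some set of at most $ms$ values of the variables and permutations certifies $\nu\ge s$. Then, for a median $\mu$ of $\nu$ and an absolute constant $c_0>0$,
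$$\Pr(\nu\le\mu/2)\le4\exp(-c_0\mu/m).\tag{2}$$

*Proof of Lemma 4.* Below, $o(1)$ tends to zero as $C_K\to\infty$, uniformly in $m$ and $T$. Let $\xi$ count the selected copies of $T$. Let $\eta$ count the ordered pairs of distinct selected copies that share an item. Let $\nu$ be the largest number of pairwise disjoint selected copies, so that $\nu\ge\xi-\eta$.

If $T$ has $v\le m$ items, it has $v-1$ edges and between $(n-m)^v$ and $n^v$ placements. Thus $\mathbb E\xi=(1+o(1))\theta n$.

Two overlapping placements intersect in a forest with some number $c\ge1$ of components. Each component determines an isomorphism between two subtrees of $T$, and these isomorphisms determine the pattern of overlap. Because $T$ has at most three leaves, there are at most $9m^3$ such isomorphisms:

- For a subtree that is a path, choose its ends and the image of one end in at most $m^3$ ways. At most three vertices lie at the required distance from that image.
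- For a subtree with three leaves, choose the leaves in at most $m^3$ ways. The isomorphism fixes the branch vertex and assigns the arms in at most six ways.

So there are at most $(9m^3)^c$ patterns with $c$ components. In each, the number of items of the union minus its number of edges is $2-c$. By (1),
$$\mathbb E\eta\le2\theta^2n^2\sum_{c\ge1}(9m^3/n)^c\le36\,\theta^2m^3n=0.036\,\theta n.$$

By the first inequality in (1), disjoint pairs contribute at most $(1+o(1))(\theta n)^2$ to $\mathbb E\xi^2$. The remaining pairs contribute $\mathbb E\xi+\mathbb E\eta=O(\theta n)$, and $\theta n\ge\gamma C_K$. Hence $\mathrm{Var}\,\xi=o(1)(\theta n)^2$. The inequalities of Chebyshev and Markov give
$$\Pr(\xi\le3\theta n/4)=o(1),\qquad\Pr(\eta\ge\theta n/4)\le0.144.$$
Every median of $\nu$ is therefore at least $\theta n/2$.

Changing one function value or one selection destroys at most one member of a disjoint family, and a swap destroys at most two. Each selected copy is certified by its selection and at most $m-1$ map values. Thus (2) applies and gives
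$$\Pr(\nu\le\theta n/4)\le4\exp\!\Big(-\frac{c_0\gamma n}{2m^4}\Big)\le4\exp\!\Big(-\frac{c_0\gamma C_Km}{2}\Big)\le2^{-Km}$$
when $C_K$ is large enough. ∎

*Proof of Lemma 5.* We count ordered families and divide by $k!$, as in the disjointness lemma of Erdős and Tetali (1990). The additional difficulty is that the ears may intersect one another. Take $C_K\ge8K^2$.

Suppose there are $2mk$ copies as in the statement, and fix one $Q$-ear for each. Say that two copies conflict if the ear of one meets the other. An ear has at most $m-2$ interior items, so the conflict graph has average degree at most $2m-4$. By Turán's theorem, some $k$ of the copies are free of conflicts.

Order these copies arbitrarily as $T_1,\dots,T_k$, with ears $\rho_1,\dots,\rho_k$. Starting from the empty graph $H_0$, form $H_i$ by adding $T_i$ and part of $\rho_i$ to $H_{i-1}$. The copy $T_i$ is disjoint from $H_{i-1}$, and there are two cases.

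1. If $\rho_i$ misses $H_{i-1}$, add all of it. This step adds equally many edges and items.
2. Otherwise, add the segment of $\rho_i$ up to its first item in $H_{i-1}$ and the segment from its last item in $H_{i-1}$ onward. Each segment adds one more edge than it adds items, and $T_i$ adds one fewer. This step adds one more edge than it adds items.

The *record* of the ordering lists, for each $i$, the placement, the type of the ear, the case, and the retained items of the ear with their positions. Different orderings have different records. So at least $k!$ records are *realized*, meaning that their placements are selected and $H_k\subseteq G_n$.

We now bound the expected number of realized records. The graph $H_k$ has at most $2mk$ items and at most $2mk$ edges, and $(2mk)^2\le n/2$. By (1), a possible record with $e$ edges is realized with probability at most $2\theta^kn^{-e}$.

Sum the weights $n^{-e}$ one step at a time. Each new item has at most $n$ choices, and each new edge contributes a factor $n^{-1}$. A step of the first kind thus contributes at most $3m^3$, the number of types. A step of the second kind also chooses two positions on the ear and two old items, and it has one extra edge. It contributes at most $3m^3\cdot m^2(2mk)^2/n$.

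Since $4m^4k^2/n\le4Kk/C_K\le k$, the expected number of realized records is at most
$$2\theta^k\Big(3m^3\big(1+4m^4k^2/n\big)\Big)^k\le2(6\gamma k)^k.$$
By Markov's inequality and $k!\ge(k/3)^k$, the probability that $k!$ records are realized is at most $2(18\gamma)^k\le2^{-k}$. ∎
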